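\documentclass[leqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Ex-post Core and Fine Core: Short Proofs]{Ex-post Core, Fine Core and Market-Clearing Prices: Short Proofs of Two Theorems of Bhowmik and Cao}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} D41; D43; D51; D82.}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Bhowmik and Cao on exchange economies with a finite measure space of agents and an arbitrary space of states. If endowments and utilities are jointly measurable, the aggregate endowment is finite and strictly positive, and utilities are continuous, strictly increasing and strictly quasi-concave, then the ex-post core is non-empty and consists of the allocations that lie in the core at every state. Apart from basic integration theory, the proof quotes only Brouwer's fixed point theorem. We also derive their inclusion of the fine core in the ex-post core directly from Lyapunov's convexity theorem. This inclusion assumes finitely many information types that jointly discern all events, and either no large agents or at least two, all of the same type.
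\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The usual way to show that the core of an exchange economy is non-empty is to produce a competitive equilibrium. For a continuum of traders with complete information, the relation between the two concepts was settled by Aumann \cite{Aumann64,Aumann66}. Under asymmetric information there are several cores, depending on what a coalition knows when it objects. In the fine core of Wilson \cite{Wilson}, its members may pool their information. In the ex-post core, they object after the state has been revealed. For finitely many states, Einy, Moreno and Shitovitz described the ex-post core state by state \cite{EMSa}, and proved that in an atomless economy it contains the fine core \cite{EMSb}.

Bhowmik and Cao \cite{BC} extended both results to economies with large and small agents and infinitely many states. Their main theorem \cite[Theorem 3.2]{BC} gives the non-emptiness and the state-wise description of the ex-post core. The difficulty is that equilibria of the individual states must be chosen measurably. They take the existence of these equilibria as known, and prove that the Walrasian correspondence, whose values are sets of pairs of an $L_1$-allocation and a price, is measurable. This involves truncated preferred sets, their lower limits, a distance formula for sets of integrable selections and a closure argument in $L_1$. A selection theorem then completes the construction.

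The closest alternative is due to Bhowmik, Cao and Yannelis \cite{BCY}, who select only prices, in a closely related model. They prove that the aggregate preferred correspondence is Hausdorff continuous and measurable. They then quote an equilibrium existence theorem and the Aumann--Sainte-Beuve selection theorem. They also remark that with finitely many agents one could work with demand instead.

The aim of this paper is to prove the main theorem of \cite{BC}, under its original assumptions, without the theory of correspondences and without quoting any equilibrium existence or selection theorem. We follow \cite{BCY} in selecting prices, but reduce the problem to one real function. Let $\varphi(\omega,p)$ be the largest fraction of the aggregate demand at the price $p$ that the aggregate endowment in state $\omega$ can supply. Demand is unbounded near the boundary of the price simplex, but $\varphi$ extends continuously to the boundary by zero. The factor $\varphi$ also yields an explicit continuous self-map of the closed simplex, whose fixed points clear the markets. The clearing prices are therefore the maximizers of $\varphi(\omega,\cdot)$ on a fixed compact set, and repeated bisection picks one measurably. The same bisection lemma shows that demand is measurable.

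Several ingredients are classical, and we prove them so that no work is hidden. Lemma \ref{lem:max} is a special case of the measurable maximum theorem \cite[Theorem 18.19]{AB}, proved by successive approximation as in Kuratowski and Ryll-Nardzewski \cite{KRN}. The continuity and boundary behaviour of demand, and the existence of a clearing price in a single state, are textbook facts; see \cite{Hildenbrand} and \cite[Chapter 17]{MWG}. Tonin \cite{Tonin}, building on Neuefeind \cite{Neuefeind} and Geanakoplos \cite{Geanakoplos}, obtains a clearing price from Brouwer's theorem by trimming the simplex and solving an auxiliary maximization problem. Our map needs neither step. It is closer to the multiplicative map of Yuhjtman \cite[Theorem 3.4]{Yuhjtman}, who assumes that the values of net trades extend continuously to the boundary. The factor $\varphi$ makes that assumption unnecessary here.

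We also give a direct proof of the second result of Bhowmik and Cao \cite[Theorem 4.6]{BC}. Under their assumptions on information and on large agents, it says that the fine core is contained in the ex-post core. The proof combines two known ideas in one formula. One is to mix a blocking coalition with the grand coalition, as in Vind \cite{Vind}. The other is to let one large agent stand for a fraction of all of them, as in Shitovitz \cite{Shitovitz} and Greenberg and Shitovitz \cite{GS}.

Section \ref{sec:model} sets out the model and the properties of demand. Section \ref{sec:expost} proves the main theorem. Section \ref{sec:fine}, which is not needed for that proof, treats the fine core. Section \ref{sec:conclusion} closes with some remarks.

\section{The Model and Associated Demand Functions}\label{sec:model}

In this section, we recall the model of \cite{BC} and establish the facts about individual demand that will be used.

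\subsection{The model}
An economy $\mathscr E$ has a finite measure space $(T,\Sigma,\mu)$ of agents, possibly with atoms, and a measurable space $(\Omega,\mathscr F)$ of states. In state $\omega$, agent $t$ has an endowment $a(t,\omega)\in\mathbb R^\ell_+$ and a utility function $U(t,\omega,\cdot):\mathbb R^\ell_+\to\mathbb R$. Agents also have private information and priors, which matter only in Section \ref{sec:fine}.

For $x\in\mathbb R^\ell$, put $|x|=\sum_h|x^h|$. We write $x>y$ if $x\ge y$ and $x\ne y$, and $x\gg y$ if $x^h>y^h$ for every $h$. Let ${\bf 1}=(1,\dots,1)$ and
\[
\Delta=\{p\in\mathbb R^\ell_+:|p|=1\},\qquad \Delta_+=\{p\in\Delta:p\gg0\}.
\]
The assumptions are those of \cite{BC}.

\medskip\noindent
(A$_1$) The function $a$ is $\Sigma\otimes\mathscr F$-measurable. For every $\omega$, $a(\cdot,\omega)$ is integrable and $e(\omega):=\int_Ta(\cdot,\omega)\,d\mu\gg0$.

\medskip\noindent
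(A$_2$) For every $x\in\mathbb R^\ell_+$, the function $U(\cdot,\cdot,x)$ is $\Sigma\otimes\mathscr F$-measurable.

\medskip\noindent
(A$_3$) Every $U(t,\omega,\cdot)$ is continuous, and $U(t,\omega,x)>U(t,\omega,y)$ whenever $x>y$.

\medskip\noindent
(A$_4$) Every $U(t,\omega,\cdot)$ is strictly quasi-concave.

\medskip
A \emph{coalition} is a set in $\Sigma$ of positive measure. An \emph{assignment} is a function $f:T\times\Omega\to\mathbb R^\ell_+$ that is integrable in $t$ for each $\omega$ and $\mathscr F$-measurable in $\omega$ for each $t$. It is an \emph{allocation} if $\int_Tf(\cdot,\omega)\,d\mu=e(\omega)$ for every $\omega$.

Fixing a state $\omega$ gives a complete information economy $\mathscr E(\omega)$. Its allocations are the integrable functions $x:T\to\mathbb R^\ell_+$ with integral $e(\omega)$. A coalition $S$ \emph{blocks} $x$ in $\mathscr E(\omega)$ \emph{via} an integrable function $g:T\to\mathbb R^\ell_+$ if
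\begin{equation}\label{eq:block}
\int_Sg\,d\mu=\int_Sa(\cdot,\omega)\,d\mu
\quad\text{and}\quad
U(t,\omega,g(t))>U(t,\omega,x(t))\ \text{ a.e.\ on }S.
\end{equation}
The \emph{core} ${\bf C}(\mathscr E(\omega))$ consists of the allocations of $\mathscr E(\omega)$ that no coalition blocks.

\subsection{Demand functions associated with $\mathscr E$}
Let $Z$ be a measurable space and $Y\subseteq\mathbb R^\ell$. A function $\psi:Z\times Y\to\mathbb R$ is \emph{Carath\'eodory} if it is measurable in the first variable and continuous in the second. In that case $s\mapsto\psi(s,y(s))$ is measurable for every measurable $y:Z\to Y$. Indeed, this is clear if $y$ takes countably many values, and every measurable $y$ is a pointwise limit of such maps.

\begin{lemma}\label{lem:max}
If $\psi:Z\times\Delta\to\mathbb R$ is Carath\'eodory, then there is a measurable $y:Z\to\Delta$ such that $y(s)$ maximizes $\psi(s,\cdot)$ for every $s\in Z$.
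\end{lemma}

\begin{proof}
The maximum of $\psi(s,\cdot)$ over a non-empty compact subset of $\Delta$ is measurable in $s$, being a supremum over a countable dense subset. Comparing the maxima over $Q\cap\Delta$ and over $\Delta$, we see that for each closed cube $Q$ the condition ``$Q$ contains a maximizer of $\psi(s,\cdot)$'' is measurable in $s$.

Put $Q_0(s)=[0,1]^\ell$. Cut $Q_n(s)$ into $2^\ell$ closed cubes of half the side, listed in a fixed order, and let $Q_{n+1}(s)$ be the first one that contains a maximizer. By induction, the centre of $Q_n(s)$ is a measurable function of $s$ with finitely many values. The centres converge, and their limit $y(s)$ is a maximizer because the set of maximizers is closed.
\end{proof}

Assume (A$_1$)--(A$_4$). For $p\in\Delta$, the budget set is
\[
B(t,\omega,p)=\{x\in\mathbb R^\ell_+:\langle p,x\rangle\le\langle p,a(t,\omega)\rangle\}.
\]
If $p\in\Delta_+$, this set is compact and convex. By (A$_3$) and (A$_4$), $U(t,\omega,\cdot)$ then has exactly one maximizer on it, the \emph{demand} $d(t,\omega,p)$. By monotonicity the whole budget is spent, so
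\begin{equation}\label{eq:budget}
\langle p,d(t,\omega,p)\rangle=\langle p,a(t,\omega)\rangle
\quad\text{and}\quad
|d(t,\omega,p)|\le\frac{|a(t,\omega)|}{\min_hp^h}.
\end{equation}

\begin{proposition}\label{prop:demand}
Under {\rm(A$_1$)--(A$_4$)}, the following statements hold.
\begin{itemize}
\item[(i)] The function $d$ is jointly measurable on $T\times\Omega\times\Delta_+$.
\item[(ii)] Each $d(t,\omega,\cdot)$ is continuous on $\Delta_+$.
\item[(iii)] If $p_n\in\Delta_+$, $p_n\to p\in\Delta\setminus\Delta_+$ and $\langle p,a(t,\omega)\rangle>0$, then $|d(t,\omega,p_n)|\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For $s=(t,\omega,p)\in T\times\Omega\times\Delta_+$, the bundles that exhaust the budget are
\[
x(s,y)=\frac{\langle p,a(t,\omega)\rangle}{\langle p,y\rangle}\,y,\qquad y\in\Delta.
\]
Apply Lemma \ref{lem:max} to the Carath\'eodory function $\psi(s,y)=U(t,\omega,x(s,y))$. Since demand is unique, $d(s)=x(s,y(s))$, which proves (i).

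For (ii) and (iii), fix $(t,\omega)$ and drop it from the notation. If $a=0$, then $d\equiv0$. So in both cases it suffices to consider $p_n\in\Delta_+$ with $p_n\to p\in\Delta$ and $\langle p,a\rangle>0$. Any cluster point $x$ of $\{d(p_n)\}$ lies in $B(p)$. If $y\in B(p)$ and $0<\lambda<1$, then $\lambda y\in B(p_n)$ for all large $n$, and so $U(x)\ge U(\lambda y)$. Letting $\lambda\to1$ shows that $x$ maximizes $U$ on $B(p)$.

If $p\in\Delta_+$, the sequence is bounded by \eqref{eq:budget} and its only cluster point is $d(p)$. This proves (ii). If $p\notin\Delta_+$, some good is free, so by (A$_3$) $U$ has no maximizer on $B(p)$. The sequence then has no cluster point, which proves (iii).
\end{proof}

\section{The Ex-post Core and Market-Clearing Prices}\label{sec:expost}

In this section, we prove that the ex-post core is non-empty and describe it state by state.

\begin{definition}[\cite{EMSa}]
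An allocation $f$ is \emph{ex-post blocked} by a coalition $S$ if there are a state $\omega$ and an assignment $g$ such that $S$ blocks $f(\cdot,\omega)$ in $\mathscr E(\omega)$ via $g(\cdot,\omega)$. The \emph{ex-post core} ${\bf C}(\mathscr E)$ consists of the allocations that no coalition ex-post blocks.
\end{definition}

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 3.2]{BC}}]\label{thm:main}
Under {\rm(A$_1$)--(A$_4$)}, we have ${\bf C}(\mathscr E)\ne\emptyset$ and
\[
{\bf C}(\mathscr E)=\{f: f\text{ is an allocation and }f(\cdot,\omega)\in{\bf C}(\mathscr E(\omega))\text{ for every }\omega\in\Omega\}.
\]
\end{theorem}

Its proof rests on a measurable choice of prices that clear all markets.

\begin{theorem}\label{thm:price}
Under {\rm(A$_1$)--(A$_4$)}, there is an $\mathscr F$-measurable $\pi:\Omega\to\Delta_+$ such that
\[
\int_Td(\cdot,\omega,\pi(\omega))\,d\mu=e(\omega)\quad\text{for every }\omega\in\Omega.
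\]
\end{theorem}

\begin{proof}
For $p\in\Delta_+$, the ratio of demand to supply for good $h$ is
\[
r^h(\omega,p)=\frac1{e^h(\omega)}\int_Td^h(\cdot,\omega,p)\,d\mu.
\]
It is finite by \eqref{eq:budget}, and integrating the budget identity gives Walras' law
\begin{equation}\label{eq:walras}
\sum_hp^he^h(\omega)\,r^h(\omega,p)=\sum_hp^he^h(\omega).
\end{equation}
Thus $1$ is an average of the ratios with strictly positive weights. So $\max_hr^h\ge1$, with equality only if every ratio is $1$. Define
\[
\varphi(\omega,p)=
\begin{cases}
1/\max_hr^h(\omega,p),&\text{if }p\in\Delta_+;\\
0,&\text{if }p\in\Delta\setminus\Delta_+.
\end{cases}
\]
Then $0\le\varphi\le1$, and $\varphi(\omega,p)=1$ exactly when $p\in\Delta_+$ and $p$ clears all markets in state $\omega$.

\medskip\noindent
{\bf Claim 1.} \emph{The function $\varphi$ is Carath\'eodory on $\Omega\times\Delta$.}

\smallskip
Each $r^h(\cdot,p)$ is measurable by Proposition \ref{prop:demand}(i) and Tonelli's theorem. Each $r^h(\omega,\cdot)$ is continuous on $\Delta_+$ by Proposition \ref{prop:demand}(ii), the bound in \eqref{eq:budget} and dominated convergence. Now let $p_n\in\Delta_+$ tend to $p\in\Delta\setminus\Delta_+$. Since $\langle p,e(\omega)\rangle>0$, the agents with $\langle p,a(t,\omega)\rangle>0$ form a set of positive measure. By Proposition \ref{prop:demand}(iii) and Fatou's lemma,
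\[
\sum_he^h(\omega)\,r^h(\omega,p_n)=\int_T|d(\cdot,\omega,p_n)|\,d\mu\to\infty.
\]
Hence $\varphi(\omega,p_n)\to0$, which proves the claim.

\medskip\noindent
{\bf Claim 2.} \emph{For every $\omega$, the function $\varphi(\omega,\cdot)$ attains the value $1$.}

\smallskip
Fix $\omega$ and drop it from the notation. Define $v:\Delta\to\mathbb R^\ell_+$ by
\[
v^h(p)=\varphi(p)\,r^h(p)\,p^h\quad\text{on }\Delta_+,
\qquad v(p)=0\quad\text{on }\Delta\setminus\Delta_+.
\]
By \eqref{eq:walras}, the factor $r^h(p)p^h$ is bounded by $|e|/e^h$. So Claim 1 shows that $v$ is continuous on all of $\Delta$. Since $0\le v(p)\le p$, the formula
\[
\Phi(p)=v(p)+\frac{1-|v(p)|}{\ell}\,{\bf 1}
\]
defines a continuous map of $\Delta$ into itself. By Brouwer's theorem, such a map has a fixed point $p$. As $\Phi$ sends $\Delta\setminus\Delta_+$ to the point ${\bf 1}/\ell\in\Delta_+$, we have $p\in\Delta_+$.

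For a good $h$ with the largest ratio, $v^h(p)=p^h$. The equation $\Phi^h(p)=p^h$ therefore forces $|v(p)|=1$, and so $v(p)=\Phi(p)=p$. This says that every ratio equals $1/\varphi(p)$. By \eqref{eq:walras}, $\varphi(p)=1$, which proves the claim.

\medskip
By Claim 1 and Lemma \ref{lem:max}, there is a measurable $\pi:\Omega\to\Delta$ such that $\pi(\omega)$ maximizes $\varphi(\omega,\cdot)$. By Claim 2, $\varphi(\omega,\pi(\omega))=1$ for every $\omega$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If an allocation $f$ is ex-post blocked, then by definition some $f(\cdot,\omega)$ is blocked in $\mathscr E(\omega)$. Conversely, if $S$ blocks $f(\cdot,\omega)$ in $\mathscr E(\omega)$ via $g$, then $S$ ex-post blocks $f$ by the state-independent assignment $(t,\omega')\mapsto g(t)$. This gives the formula for ${\bf C}(\mathscr E)$.

Take $\pi$ from Theorem \ref{thm:price} and put $f(t,\omega)=d(t,\omega,\pi(\omega))$. This function is $\Sigma\otimes\mathscr F$-measurable by Proposition \ref{prop:demand}(i), and its integral is $e(\omega)$ in each state. So $f$ is an allocation. Suppose that $S$ blocks $f(\cdot,\omega)$ in $\mathscr E(\omega)$ via $g$. A bundle preferred to the demand lies outside the budget set, so
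\[
\langle\pi(\omega),g(t)\rangle>\langle\pi(\omega),a(t,\omega)\rangle\quad\text{a.e.\ on }S.
\]
Integrating over $S$ contradicts the equality in \eqref{eq:block}. Hence $f\in{\bf C}(\mathscr E)$.
\end{proof}

\section{The Fine Core and the Ex-post Core}\label{sec:fine}

In this section, we prove the inclusion of the fine core in the ex-post core by turning a blocking coalition into one that contains every information type.

\subsection{Information and large agents}
Write $T$ as the disjoint union of an atomless part $T_0$ and a set $T_1$ made up of at most countably many disjoint atoms, the \emph{large agents}. Agent $t$ has a prior $\mathbb P_t$, with expectation $\mathbb E_t$, and a measurable partition $\Pi_t$ of $\Omega$ that generates a $\sigma$-algebra $\mathscr F_t\subseteq\mathscr F$. In place of (A$_4$), we use the following assumptions from \cite{BC}.

\medskip\noindent
(A$_4'$) The function $U(t,\omega,\cdot)$ is quasi-concave for all $t\in T_1$ and $\omega\in\Omega$.

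\medskip\noindent
(A$_5$) There are partitions $\mathscr Q_1,\dots,\mathscr Q_n$ whose common refinement generates $\mathscr F$, such that the sets $T^i=\{t:\Pi_t=\mathscr Q_i\}$ are coalitions and cover $T$.

\medskip\noindent
(A$_6$) All $t\in T_1$ have the same partition, utility function, endowment and prior.

\medskip
For a coalition $S$, let $\mathscr F_S$ be generated by the common refinement of those $\mathscr Q_i$ with $\mu(S\cap T^i)>0$. A \emph{communication system} for $S$ is a family $(\mathscr G_t)_{t\in S}$ of sub-$\sigma$-algebras of $\mathscr F$ such that $\mathscr F_t\subseteq\mathscr G_t\subseteq\mathscr F_S$ a.e.\ on $S$ and each set $\{t\in S:\mathscr G_t=\mathscr G\}$ is measurable.

\begin{definition}[\cite{Wilson,BC}]
A coalition $S$ \emph{fine blocks} an allocation $f$ if there are an allocation $g$, a communication system $(\mathscr G_t)_{t\in S}$ and a non-empty set $\Omega_0\in\bigcap_{t\in S}\mathscr G_t$ with the following property. At each $\omega\in\Omega_0$, we have $\int_Sg(\cdot,\omega)\,d\mu=\int_Sa(\cdot,\omega)\,d\mu$ and
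\[
\mathbb E_t[U(t,\cdot,g(t,\cdot))\mid\mathscr G_t](\omega)>
\mathbb E_t[U(t,\cdot,f(t,\cdot))\mid\mathscr G_t](\omega)\quad\text{a.e.\ on }S.
\]
The \emph{fine core} ${\bf C}^{fine}(\mathscr E)$ consists of the allocations that no coalition fine blocks.
\end{definition}

This definition evaluates conditional expectations at individual states, so versions must be fixed. As in \cite{BC}, we take $\mathbb E_t[\xi\mid\mathscr F]=\xi$ at every state. No other conditional expectation is used.

\subsection{The inclusion}
The next theorem is \cite[Theorem 4.6]{BC}, except that individual endowments are no longer required to be strictly positive.

\begin{theorem}\label{thm:fine}
Assume {\rm(A$_1$)--(A$_3$)}, {\rm(A$_4'$)}, {\rm(A$_5$)} and {\rm(A$_6$)}. If there are no large agents, or at least two, then ${\bf C}^{fine}(\mathscr E)\subseteq{\bf C}(\mathscr E)$.
\end{theorem}

We need two standard facts. First, the mean of an integrable function with values in a convex Borel subset of $\mathbb R^\ell$ belongs to that set \cite[Theorem 10.2.6]{Dudley}. Second, if $\psi:T_0\to\mathbb R^m$ is integrable, then the set of integrals $\int_R\psi\,d\mu$ over the measurable subsets $R$ of any fixed measurable subset of $T_0$ is convex. This is Lyapunov's theorem \cite[Theorem 13.33]{AB}. Applying it to $T_0$ and then to $T_0\setminus R$, we obtain, for any $\alpha,\beta>0$ with $\alpha+\beta\le1$, disjoint measurable sets $R,R'\subseteq T_0$ with
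\begin{equation}\label{eq:lyapunov}
\int_R\psi\,d\mu=\alpha\int_{T_0}\psi\,d\mu,\qquad
\int_{R'}\psi\,d\mu=\beta\int_{T_0}\psi\,d\mu.
\end{equation}

\begin{lemma}\label{lem:types}
Under the hypotheses of Theorem \ref{thm:fine}, if an allocation $x$ of $\mathscr E(\omega)$ is blocked, then it is blocked by a coalition $E$ with $\mu(E\cap T^i)>0$ for all $i$.
\end{lemma}

\begin{proof}
Write $u_t=U(t,\omega,\cdot)$ and $a=a(\cdot,\omega)$, and let $S$ block $x$ via $g$. By monotonicity, $g\ne0$ a.e.\ on $S$. By continuity, there is a rational $\lambda\in(0,1)$ such that $u_t(\lambda g(t))>u_t(x(t))$ on a subset of $S$ of positive measure. Replace $g$ by $\lambda g$ on that subset. Then $g$ is still preferred to $x$ a.e.\ on $S$, and there is a surplus
\[
z=\int_S(a-g)\,d\mu>0.
\]

Next, we find $\alpha,\beta>0$ with $\alpha+\beta\le1$, a set $A\subseteq T_1$ and a bundle $w$ such that $u_t(w)\ge u_t(x(t))$ a.e.\ on $A$ and
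\begin{equation}\label{eq:atom}
\int_A(w-a)\,d\mu=\alpha\int_{T_1}(x-a)\,d\mu+\beta\int_{S\cap T_1}(g-a)\,d\mu.
\end{equation}
If there are no large agents, take $A=\emptyset$, $w=0$ and $\alpha=\beta=\frac12$.

Otherwise, let $u$ be their common utility function, and put $\tau=\mu(T_1)$ and $\sigma=\mu(S\cap T_1)$. Let $\bar x$ be the mean of $x$ on $T_1$ and $\bar g$ the mean of $g$ on $S\cap T_1$, with $\bar g=\bar x$ if $\sigma=0$. Put $c=\min\{u(\bar x),u(\bar g)\}$. If $u(x(t))>c$ held a.e.\ on $T_1$, then $u(g(t))>c$ would hold a.e.\ on $S\cap T_1$. Both means would then lie in the convex set $\{u>c\}$, which is impossible. So $u(x(t))\le c$ a.e.\ on some atom $A$.

Since there is a second atom, $0<\mu(A)<\tau$. Hence, for small $\beta>0$, the number $\alpha=(\mu(A)-\beta\sigma)/\tau$ is positive and $\alpha+\beta\le1$. The bundle
\[
w=\frac{\alpha\tau\,\bar x+\beta\sigma\,\bar g}{\mu(A)}
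\]
is a convex combination of $\bar x$ and $\bar g$, so $u(w)\ge c$. It satisfies \eqref{eq:atom} because $a$ is constant on $T_1$.

Now take $R$ and $R'$ as in \eqref{eq:lyapunov} for
$\psi=(x-a,\ \chi_S(g-a),\ \chi_{T^1},\dots,\chi_{T^n})$,
where $\chi$ denotes an indicator function. Put $E=A\cup R\cup(R'\cap S)$. If $\mu(T^i\cap T_0)>0$, then $\mu(T^i\cap R)>0$. Otherwise $T^i$ meets $T_1$, so it contains the atom $A$ by (A$_6$). Thus $\mu(E\cap T^i)>0$ for all $i$.

Let $y$ equal $w$ on $A$, $x$ on $R$, $g$ on $R'\cap S$, and $0$ elsewhere. Then $u_t(y(t))\ge u_t(x(t))$ a.e.\ on $E$. By \eqref{eq:lyapunov} and \eqref{eq:atom},
\[
\int_E(y-a)\,d\mu=\alpha\int_T(x-a)\,d\mu+\beta\int_S(g-a)\,d\mu=-\beta z.
\]
By (A$_3$), $E$ blocks $x$ via $y+\beta z/\mu(E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
Let an allocation $f$ be ex-post blocked at a state $\omega_0$. By Lemma \ref{lem:types} and (A$_5$), some coalition $E$ with $\mathscr F_E=\mathscr F$ blocks $f(\cdot,\omega_0)$ in $\mathscr E(\omega_0)$, say via $y$. Let $\Omega_0$ be the cell containing $\omega_0$ in the common refinement of $\mathscr Q_1,\dots,\mathscr Q_n$.

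The cells generate $\mathscr F$, so every event either contains $\Omega_0$ or is disjoint from it. Hence $a(t,\cdot)$, $f(t,\cdot)$ and $U(t,\cdot,x)$ are constant on $\Omega_0$ for all $t$ and $x$. Put $g(t,\omega)=y(t)$ on $E\times\Omega_0$ and $g(t,\omega)=a(t,\omega)$ elsewhere. Then $g$ is an allocation, and $E$ blocks $f(\cdot,\omega)$ via $g(\cdot,\omega)$ at every $\omega\in\Omega_0$. Taking $\mathscr G_t=\mathscr F$ for all $t\in E$ shows that $E$ fine blocks $f$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The whole proof of Theorem \ref{thm:main} consists of Lemma \ref{lem:max}, Proposition \ref{prop:demand}, Theorem \ref{thm:price} and the usual argument that a competitive allocation cannot be blocked. Both measurable choices are made in the simplex. For this reason the proof needs no probability on $\Omega$, no completeness of $\mathscr F$ or $\Sigma$, and no topological property of $L_1(\mu,\mathbb R^\ell)$. It also makes no distinction between large and small agents.

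Assumption (A$_4$) is used only to make demand unique at strictly positive prices, and it can be replaced by that property. The measurability of the entire Walrasian correspondence, which \cite[Theorem 3.4]{BC} states under the weaker assumption (A$_4'$), is neither used nor reproved here.

The proof of Theorem \ref{thm:fine} stays within the original economy. It does without the associated atomless economy, the equal treatment theorem for large agents and Vind's theorem, all of which are used in \cite{BC}. The second large agent enters only through the inequality $\mu(A)<\mu(T_1)$ in Lemma \ref{lem:types}.

\end{document}
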